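# Sharp global error bounds for iterative hard thresholding under nonnegativity and sum-to-one constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sparse recovery; Simplex; Iterative hard thresholding; Global error bound; Strict complementarity

### ABSTRACT

Modified iterative hard thresholding (MIHT) minimizes $f(x)=\|Ax-y\|_2^2$ over nonnegative vectors that sum to one and have at most $S$ nonzero entries. Its iterates are known to converge, but existing global guarantees for this iteration assume restricted isometry or strong convexity. We remove these assumptions. For every $A$, $y$, $S\ge2$ and feasible start, a step-size $\eta\le 1/(2\|A\|_2^2)$ brings $f$ within $(1+\delta)/(\eta S)$ of its global minimum after $S(2+\ln(2/\delta))$ iterations, for any $\delta\in(0,1]$. When $y$ is not interior to the convex hull of the columns, we determine the worst-case limiting value exactly in terms of the distance from $y$ to that hull. When the convex relaxation has an $S$-sparse minimizer, we give a threshold above which MIHT converges linearly to a global minimizer from every start, for step-sizes below $1/\|A\|_2^2$. The threshold is sharp for one-sparse minimizers. Finally, an exchange step with tolerance $\epsilon$ replaces $1/\eta$ in the error bound by $D^2+\epsilon$, where $D$ is the diameter of the set of columns.

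## 1. Introduction

Portfolio weights in index tracking and material abundances in hyperspectral unmixing are proportions, and only a few of them should be nonzero. Both tasks lead to sparse recovery under nonnegativity and sum-to-one constraints (SR-NS):

$$\min_{x\in C} f(x)=\|Ax-y\|_2^2,\qquad C=\{x\in\Delta:\|x\|_0\le S\}. \tag{1}$$

Here $A=[a_1,\dots,a_n]\in\mathbb R^{m\times n}$ and $\Delta=\{x\ge0:\mathbf 1^Tx=1\}$. We write $f^*=\min_\Delta f$ and $D=\max_{i,j}\|a_i-a_j\|_2$. Since $f^*\le\min_Cf$, an upper bound on $f(x)-f^*$ also bounds the suboptimality of $x$ in (1).

### 1.1. Prior art

Li, Leung and So [1] solve (1) by projected gradient descent, under the name MIHT. Their convergence theorems state that, for $\eta<1/(2\|A\|_2^2)$, the objective is nonincreasing and the iterates converge. They do not compare the limit with the optimum. The last step of their proof of sequence convergence presumes that distinct accumulation points have distinct objective values. The conclusion nevertheless follows from [2]: for a closed semialgebraic set and a semialgebraic objective with $M$-Lipschitz gradient, every bounded projected gradient sequence with constant step-size below $1/M$ converges.

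The projection onto $C$ was obtained earlier by Kyrillidis et al. [3], who give global guarantees under the restricted isometry conditions $\delta_{2S}<1/3$ or $\delta_{3S}<1/2$. For hard thresholding without the simplex, restricted strong convexity suffices when the sparsity level is relaxed [4,5]. De Vazelhes et al. [6] extend this to convex constraints whose projections preserve supports, a class that excludes the simplex. All these conditions fail if two columns of $A$ coincide. Without them, the available results for the iteration concern stationarity [2,7,8]. For related matrix problems, Garber [9] uses dual gaps to show that truncated and exact projections agree near a minimizer.

Other methods have guarantees for arbitrary $A$. Maurey's sampling argument, applied to a minimizer over $\Delta$, gives $x\in C$ with $f(x)\le f^*+D^2/(2S)$ [10,11]. Dimension-dependent refinements are studied in [12]. The Frank–Wolfe method attains $f^*+O(D^2/S)$ by adding one index per iteration [13,14]. The former needs the solution of the convex problem, and the latter cannot add further indices once $S$ are in use.

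### 1.2. Motivations and contributions

MIHT can be started from any feasible vector, and it never violates the sparsity constraint. We ask how far from optimal it can end, and how long it takes to get there. The sum-to-one constraint is what makes an answer possible, since it forces one of $S$ nonzero entries to be at most $1/S$. Our contributions are as follows.

- (i) For arbitrary data and the step-sizes of [1], the objective of MIHT falls geometrically to an explicit level that is at most $f^*+1/(\eta S)$. The rate depends only on $S$ (Theorem 1). An averaged bound holds on twice that range of step-sizes (Theorem 2).
- (ii) If the convex relaxation has an $S$-sparse minimizer and an explicit threshold is exceeded, MIHT converges linearly to a global minimizer (Theorem 3). The threshold can be met without any curvature.
- (iii) The level in (i) is exact when $y$ is not interior to the convex hull of the columns. The threshold in (ii) is sharp for one-sparse minimizers, and its step-size range cannot be enlarged (Theorem 4).
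- (iv) An exchange step makes the bound in (i) independent of $\eta$. When $f^*=0$, it attains Maurey's constant, up to a chosen tolerance, from every feasible start.

These results concern what the iteration itself achieves. We do not claim to improve the worst case of sampling from a convex solution. When $f^*>0$, our bound in (iv) can be twice as large as Maurey's.

Section 2 states the algorithms and their guarantees. Section 3 gives worst-case instances and two applications, and Section 4 concludes. The proofs are in the appendices.

## 2. Algorithm development

### 2.1. Proposed method

Throughout, $2\le S<n$, $D>0$, and $\|\cdot\|$ is the Euclidean norm. The vector $e_j$ is the $j$-th unit vector, and $\mathbf 1_T$ is the indicator of a set $T$. Define

$$L=\sup_{x\ne x'\in C}\frac{\|A(x-x')\|^2}{\|x-x'\|^2},\qquad\text{so that}\quad D^2/2\le L\le\|A\|_2^2 .$$

Let $P_C(z)$ be the set of points of $C$ nearest to $z$. MIHT is the iteration

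$$x^{t+1}\in P_C\big(x^t-\eta\nabla f(x^t)\big),\qquad x^0\in C, \tag{2}$$

with ties broken arbitrarily. The zero initialization of [1] is covered by counting from its first projected iterate.

For correlated columns, $L$ can be far larger than $D^2$. We therefore also study a variant with an exchange step, in the spirit of the coordinate swaps of [7,8]. If $x$ has a support $T$ of size $S$, let

$$x^{(i)}=x+\frac{x_i}{S-1}(\mathbf 1_T-Se_i),\qquad i\in T,$$

and put $\mathcal N(x)=\{x^{(i)}:i\in T\}$. Thus $x^{(i)}$ deletes entry $i$ and shares its mass equally among the others. If $\|x\|_0<S$, put $\mathcal N(x)=\{x\}$. In both cases the segment from any $x'\in\mathcal N(x)$ to any $e_j$ lies in $C$.

**Algorithm 1** MIHT with exchange (MIHT-E).

> **Input:** $A$, $y$, $S$, $\eta$, $\epsilon>0$ and $x^0\in C$.
>
> For $t=0,1,\dots$:
>
> 1. Choose $j$ minimizing $\nabla_jf(x^t)$.
> 2. Let $\hat w$ minimize $f$ over the segments $[x',e_j]$ with $x'\in\mathcal N(x^t)$.
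> 3. Set $v=\hat w$ if $f(\hat w)<f(x^t)-\epsilon/S^2$, and $v=x^t$ otherwise.
> 4. Take $x^{t+1}\in P_C(v-\eta\nabla f(v))$.

### 2.2. Properties of the projection

A Frank–Wolfe step $(1-\theta)x+\theta e_j$ usually leaves $C$. The first lemma shows that a step of length at least $1/S$ can be imitated inside $C$ on average. Averaging over unbiased sparse vectors goes back to Maurey [10]; see also [15].

**Lemma 1.** Let $x\in C$, $1\le j\le n$ and $\theta\in[1/S,1]$. There is a random $x'\in\mathcal N(x)$ such that $w=(1-\theta)x'+\theta e_j$ has mean $(1-\theta)x+\theta e_j$ and satisfies

$$\mathbb E\|B(w-x)\|^2\le\theta^2\sum_ix_i\|b_i-b_j\|^2$$

for every matrix $B=[b_1,\dots,b_n]$.

**Proof.** See Appendix A.

Define the Frank–Wolfe gap $G(x)=\max_j\langle\nabla f(x),x-e_j\rangle$, and set

$$K=1/\eta\ \text{ for MIHT},\qquad K=D^2+\epsilon\ \text{ for MIHT-E}. \tag{3}$$

**Lemma 2.** If $0<\eta\le1/(2L)$, both algorithms satisfy $f(x^{t+1})\le f(x^t)$ and

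$$f(x^{t+1})\le f(x^t)-\theta G(x^t)+K\theta^2\qquad\text{for all }\theta\in[1/S,1]. \tag{4}$$

**Proof.** See Appendix B.

Inequality (4) is the classical Frank–Wolfe estimate [13,14], restricted to $\theta\ge1/S$. The next lemma plays the role of the three-point inequalities of [5,6], but its comparison point need not be sparse.

For $x\in C$, let $\tau(x)$ be the $S$-th largest entry of $x$. For $u\in\Delta$, put

$$E(x,u)=\tau(x)\sum_{j:\,x_j=0}u_j .$$

Note that $E(x,u)\le1/S$.

**Lemma 3.** If $x\in P_C(z)$, then $\langle z-x,u-x\rangle\le E(x,u)$ for every $u\in\Delta$.

**Proof.** See Appendix C.

### 2.3. Convergence analysis

#### 2.3.1. Global error bound

The position of $y$ relative to the convex hull of the columns is measured by

$$\sigma=\max_{\|w\|=1}\min_j\langle w,a_j-y\rangle .$$

If $y$ is outside the hull, then $\sigma=\sqrt{f^*}$. Otherwise $f^*=0$, and $-\sigma\ge0$ is the radius of the largest ball centered at $y$ and contained in the hull. Define

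$$F=\frac14\Big(\sigma+\sqrt{\sigma^2+2K/S}\Big)^2. \tag{5}$$

**Theorem 1.** Let $A$, $y$ and $x^0\in C$ be arbitrary, and let $0<\eta\le1/(2L)$. With $K$ as in (3), both MIHT and MIHT-E satisfy

$$f(x^t)\le f^*+\frac{4K}{t}\quad\text{for }1\le t\le2S, \tag{6}$$

$$f(x^t)\le F+\frac{2K}{S}\Big(1-\frac1S\Big)^{t-2S}\quad\text{for }t\ge2S. \tag{7}$$

The level $F$ obeys the following bounds.

- (i) In all cases, $F\le f^*+K/S$.
- (ii) If $f^*=0$, then $F\le K/(2S)$.
- (iii) If $\sigma<0$, then $F\le K^2/(4\sigma^2S^2)$.

**Proof.** See Appendix D.

In particular, for $\delta\in(0,1]$ we have $f(x^t)\le F+\delta K/S$ once $t\ge S(2+\ln(2/\delta))$. This count does not depend on $m$, $n$, the conditioning of $A$, or the start.

#### 2.3.2. Convergence to a global minimizer

All minimizers $u$ of $f$ over $\Delta$ have the same image $Au$. Hence

$$q(x)=\|A(x-u)\|^2,\qquad \gamma=\nabla f(u)-\big(\min_i\nabla_if(u)\big)\mathbf 1\ge0$$

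do not depend on the choice of $u$. The entries of $\gamma$ are the dual slacks, and they vanish on the support of every minimizer. Expanding $f$ at $u$ gives

$$f(x)-f^*=\gamma^Tx+q(x),\qquad x\in\Delta. \tag{8}$$

We now allow $0<\eta<1/L$, and write $\kappa=\min\{1,\,1/(\eta L)-1\}$.

**Theorem 2.** Let $0<\eta<1/L$. For every minimizer $u$ of $f$ over $\Delta$, consecutive MIHT iterates $x,x^+$ satisfy

$$\eta\gamma^Tx^++\kappa\eta\big(q(x)+q(x^+)\big)\le E(x^+,u)+\tfrac12\big(\|x-u\|^2-\|x^+-u\|^2\big). \tag{9}$$

Consequently, for arbitrary data and all $t\ge1$,

$$\frac1t\sum_{k=1}^t\big(f(x^k)-f^*\big)\le\frac1{\kappa\eta}\Big(\frac1S+\frac1t\Big).$$

**Proof.** See Appendix E.

The term $E$ in (9) is the only price of nonconvexity, and the left-hand side can absorb it. Suppose that some minimizer $u$ over $\Delta$ has $s=\|u\|_0\le S$. Let $\Gamma$ be the sum of the $S+1$ smallest entries of $\gamma$, and put

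$$\phi=\inf_{x\in C\setminus\{u\}}\frac{q(x)}{\|x-u\|_1^2},\qquad \Theta=\Gamma+8\kappa\phi\,(S-s+1).$$

The number $\phi$ is a compatibility constant in the sense of [16], taken at the single point $u$. Either $\Gamma$ or $\phi$ may be zero.

**Theorem 3.** Suppose that $f$ has a minimizer $u$ over $\Delta$ with $s\le S$ nonzero entries, that $0<\eta<1/L$, and that $\eta\Theta>1$. Then, for every $x^0\in C$, MIHT has the following properties.

- (i) The errors are summable:
$$\sum_{t\ge1}\big(f(x^t)-f^*\big)\le\frac1{\kappa(\eta-1/\Theta)}.$$
- (ii) The sequence $x^t$ converges R-linearly to a global minimizer of (1).
- (iii) If $\phi>0$ and $c=8\kappa\phi(\eta-1/\Theta)$, then for all $t\ge1$,
$$\|x^t-u\|_1^2\le\frac4c(1+c)^{1-t}.$$

**Proof.** See Appendix F.

For $\eta\le1/(2L)$, MIHT-E accepts at most $S^2(f(x^0)-f^*)/\epsilon$ exchanges, and afterwards it coincides with MIHT. It therefore inherits Theorem 3(ii) under the hypotheses of that theorem. By [2], its iterates converge for arbitrary data when $\eta<1/(2\|A\|_2^2)$.

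### 2.4. Computational complexity

One iteration of MIHT costs $\mathcal O(mn+n\log n)$ [1]. In MIHT-E we have

$$Ax^{(i)}=Ax+\frac{Sx_i}{S-1}(\bar a-a_i),$$

where $\bar a$ is the average of the active columns. The $S$ line searches thus cost $\mathcal O(mS)$ in total, and an accepted exchange needs one more gradient. Both methods reach $F+\delta K/S$ in $\mathcal O\big(S(mn+n\log n)\log(2/\delta)\big)$ operations. The constant $L$ need not be computed, since $\eta=1/(2\|A\|_2^2)$ is always admissible.

## 3. Worst-case instances and applications

### 3.1. Sharpness

**Theorem 4.** Fix $S\ge2$ and $\eta>0$. The following statements hold for MIHT. In (i)–(iii), the instances have a one-sparse minimizer over $\Delta$ and satisfy $L=\|A\|_2^2=1/(2\eta)$.

- (i) Let $\sigma\ge0$, and let $F$ be given by (5) with $K=1/\eta$. For each $\Phi\in(\sigma^2,F)$, there are an instance with this $\sigma$ and a start such that $f(x^t)=\Phi$ for all $t$.
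- (ii) Let $\Gamma\ge0$ and $\phi>0$ satisfy $\eta(\Gamma+8\phi S)<1$. There is an instance with these constants on which MIHT has a nonoptimal fixed point.
- (iii) For each $t\ge1$, there are an instance with $f^*=0$ and a start such that $f(x^t)\ge1/(8\eta t)$.
- (iv) There are instances with $\eta L=1$ and arbitrarily large $\Gamma$ on which MIHT alternates between two nonoptimal points.

**Proof.** See Appendix G.

Part (i) shows that $F$ is the exact worst-case limit for every $\sigma\ge0$. Parts (i) and (iii), together with Theorem 1, show that the worst-case error after $t$ steps has order $1/(\eta\min\{S,t\})$. Parts (ii) and (iv) show that the conditions $\eta\Theta>1$ and $\eta L<1$ of Theorem 3 cannot be relaxed in general.

The constant in Theorem 1(ii) is also optimal among all algorithms. In the standard example $A=I_n$, $y=\mathbf 1/n$ [14], we have $f^*=0$, $L=1$ and $D^2=2$. Every $x\in C$ has $f(x)\ge1/S-1/n$. Hence no method can guarantee, uniformly in $n$, a value below $L/S$ or below $D^2/(2S)$. MIHT with $\eta=1/(2L)$ attains the first bound in the limit, and MIHT-E attains the second up to $\epsilon/(2S)$.

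### 3.2. Sparse index tracking

Let the columns of $A$ contain asset returns on $m$ days, and let $y$ contain the index returns. Then $f/m$ is the in-sample mean squared tracking error. By Theorem 1, MIHT-E takes any current portfolio of at most $S$ assets to one whose limiting error exceeds that of the best long-only portfolio by at most $(D^2+\epsilon)/(mS)$. Here $D^2/m$ is the largest mean squared difference between the returns of two assets. Every intermediate portfolio is feasible, and the error never increases.

### 3.3. Hyperspectral unmixing

Spectral libraries often contain nearly identical signatures, so restricted isometry is implausible. Suppose that, for a noisy pixel, exactly $k$ entries of $\gamma$ vanish and the others are at least $\gamma_0>0$. For $S\ge k$ we have $\Gamma\ge(S+1-k)\gamma_0$. Theorem 3 then gives global linear convergence whenever $\eta<1/L$ and $k+1/(\eta\gamma_0)\le S<n$.

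For a noiseless pixel $y=Au$ with $s$ materials, $\gamma=0$. If $\phi>0$ and $\eta=1/(2L)$, MIHT recovers $u$ from every start whenever $S>s-1+L/(4\phi)$.

## 4. Conclusion

Under the step-size rule of [1], MIHT has a global error bound for arbitrary data, and it approaches that bound at a rate depending only on $S$. The bound is exact whenever $y$ is not interior to the convex hull of the columns. If the relaxation has an $S$-sparse minimizer and $\eta\Theta>1$, MIHT solves SR-NS exactly in the limit, for every $\eta<1/L$. We have not determined the best threshold for each fixed $s>1$, nor the exact worst case for $\sigma<0$.

## Appendix A. Proof of Lemma 1

Put $V=\sum_ix_i\|b_i-Bx\|^2$. We first construct $x'$ with

$$\mathbb Ex'=x,\qquad \mathbb E\|B(x'-x)\|^2\le\frac V{(S-1)^2}. \tag{A.1}$$

If $\|x\|_0<S$, take $x'=x$. Otherwise, let $T$ be the support of $x$, let $Z=\sum_{i\in T}1/x_i$, and take $x'=x^{(i)}$ with probability $1/(Zx_i)$. The mean is $x$, because $\sum_{i\in T}(\mathbf 1_T-Se_i)=0$.

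With $\bar b=S^{-1}\sum_{i\in T}b_i$, we have $B(x^{(i)}-x)=\frac{Sx_i}{S-1}(\bar b-b_i)$. Therefore

$$\mathbb E\|B(x'-x)\|^2=\frac{S^2}{Z(S-1)^2}\sum_{i\in T}x_i\|b_i-\bar b\|^2=\frac{S^2\big(V+\|\bar b-Bx\|^2\big)}{Z(S-1)^2}.$$

Since $\bar b-Bx=\sum_{i\in T}(1/S-x_i)(b_i-Bx)$, the Cauchy–Schwarz inequality gives

$$\|\bar b-Bx\|^2\le V\sum_{i\in T}\frac{(1/S-x_i)^2}{x_i}=V\Big(\frac Z{S^2}-1\Big).$$

This proves (A.1).

Now $w-x=(1-\theta)(x'-x)+\theta(e_j-x)$, and the first term has mean zero. Moreover, $\theta\ge1/S$ implies $(1-\theta)/(S-1)\le\theta$. Hence

$$\mathbb E\|B(w-x)\|^2\le\theta^2\big(V+\|b_j-Bx\|^2\big)=\theta^2\sum_ix_i\|b_i-b_j\|^2 .\qquad\blacksquare$$

## Appendix B. Proof of Lemma 2

Write $x=x^t$ and $g=\nabla f(x)$. Let $j$ minimize $g_j$, and take $w$ from Lemma 1. Then $w\in C$ and $\mathbb E\langle g,w-x\rangle=-\theta G(x)$.

The MIHT iterate $x^{t+1}$ minimizes

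$$M(p)=\langle g,p-x\rangle+\frac1{2\eta}\|p-x\|^2$$

over $p\in C$. Since $L\le1/(2\eta)$,

$$f(x^{t+1})=f(x)+\langle g,x^{t+1}-x\rangle+\|A(x^{t+1}-x)\|^2\le f(x)+M(x^{t+1}).$$

The comparison $M(x^{t+1})\le M(x)=0$ gives monotonicity. Lemma 1 with $B=I$ gives $\mathbb E\|w-x\|^2\le2\theta^2$. Thus $M(x^{t+1})\le\mathbb EM(w)\le-\theta G(x)+\theta^2/\eta$, which is (4).

For MIHT-E, Lemma 1 with $B=A$ gives

$$f(\hat w)\le\mathbb Ef(w)\le f(x)-\theta G(x)+D^2\theta^2 .$$

Step 3 ensures $f(v)\le f(x)$ and $f(v)\le f(\hat w)+\epsilon/S^2\le f(\hat w)+\epsilon\theta^2$. Step 4 is an MIHT step, so it does not increase $f$. ■

## Appendix C. Proof of Lemma 3

Let $T$ be the support of $x$. Small transfers of mass within $T$ are feasible, so $z_i-x_i$ has a common value $\mu$ on $T$. Fix $j\notin T$.

If $|T|<S$, a small transfer from $T$ to $j$ is feasible. Optimality of $x$ then gives $z_j\le\mu$.

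If $|T|=S$, choose $i\in T$ with $x_i=\tau(x)$. Moving this whole entry to $j$ is feasible, and it changes the squared distance to $z$ by $2\tau(x)(z_i-z_j)$. This change is nonnegative, so $z_j\le z_i=\mu+\tau(x)$.

In both cases $z_j\le\mu+\tau(x)$ outside $T$. Hence $\langle z-x,u\rangle\le\mu+E(x,u)$, while $\langle z-x,x\rangle=\mu$. ■

## Appendix D. Proof of Theorem 1

Put $h_t=f(x^t)-f^*$. Convexity gives $G(x^t)\ge h_t$, so (4) yields

$$h_{t+1}\le(1-\theta)h_t+K\theta^2,\qquad\theta\in[1/S,1].$$

Taking $\theta=1$ gives $h_1\le K$. Suppose that $h_t\le4K/(t+2)$ for some $1\le t\le2S-2$. The choice $\theta=2/(t+2)$ is admissible and gives

$$h_{t+1}\le\frac{4K(t+1)}{(t+2)^2}\le\frac{4K}{t+3}.$$

Thus $h_t\le4K/(t+2)$ for $1\le t\le2S-1$. Together with $h_{2S}\le h_{2S-1}$, this proves (6).

Let $\bar R=\sqrt F$. By (5),

$$\bar R>\max\{\sigma,0\},\qquad 2\bar R(\bar R-\sigma)=K/S. \tag{D.1}$$

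In particular $F\ge f^*$. Suppose that $R=\|Ax^t-y\|>\bar R$, and put $w=(Ax^t-y)/R$. Then

$$G(x^t)=2R\Big(R-\min_j\langle w,a_j-y\rangle\Big)\ge2R(R-\sigma).$$

Subtracting the identity in (D.1) and using $R+\bar R\ge2\sigma$, we obtain

$$G(x^t)-\frac KS\ge2(R-\bar R)(R+\bar R-\sigma)\ge R^2-\bar R^2=f(x^t)-F.$$

Now (4) with $\theta=1/S$ gives

$$f(x^{t+1})-F\le\Big(1-\frac1S\Big)\big(f(x^t)-F\big).$$

If instead $f(x^t)\le F$, monotonicity keeps all later values at most $F$. Since $f(x^{2S})-F\le h_{2S}\le2K/S$, (7) follows.

It remains to bound $F$. If $\sigma\ge0$, then

$$F-f^*=(\bar R-\sigma)(\bar R+\sigma)\le2\bar R(\bar R-\sigma)=K/S.$$

If $\sigma\le0$, then $f^*=0$ and (D.1) reads $2\bar R^2+2|\sigma|\bar R=K/S$. Bounding each term on the left by $K/S$ gives (ii) and (iii), and completes (i). ■

## Appendix E. Proof of Theorem 2

Let $d=x^+-x$. Lemma 3 with $z=x-\eta\nabla f(x)$ gives

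$$\eta\langle\nabla f(x),x^+-u\rangle\le E(x^+,u)+\tfrac12\big(\|x-u\|^2-\|x^+-u\|^2-\|d\|^2\big).$$

Since $\nabla f(x)=\nabla f(u)+2A^TA(x-u)$,

$$\langle\nabla f(x),x^+-u\rangle=\gamma^Tx^++q(x)+q(x^+)-\|Ad\|^2 .$$

Inequality (9) therefore follows once we show

$$\eta\|Ad\|^2-\tfrac12\|d\|^2\le(1-\kappa)\eta\big(q(x)+q(x^+)\big). \tag{E.1}$$

The left-hand side is at most $(\eta-1/(2L))\|Ad\|^2$. If $\eta L\le1/2$, this is nonpositive and $\kappa=1$. Otherwise, use $\|Ad\|^2\le2q(x)+2q(x^+)$ and $2\eta-1/L=(1-\kappa)\eta$. This proves (E.1).

By (8), the left-hand side of (9) is at least $\kappa\eta(f(x^+)-f^*)$. Summing (9), with $E\le1/S$ and $\|x^0-u\|^2\le2$, gives the averaged bound. ■

## Appendix F. Proof of Theorem 3

We claim that every $x\in C$ satisfies

$$\gamma^Tx\ge\Gamma E(x,u),\qquad q(x)\ge4\phi(S-s+1)E(x,u). \tag{F.1}$$

We may assume $E(x,u)>0$. Then the support $T$ of $x$ has size $S$ and misses some index $j$ in the support $U$ of $u$. Since $\gamma_j=0$,

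$$\gamma^Tx\ge\tau(x)\sum_{i\in T\cup\{j\}}\gamma_i\ge\tau(x)\Gamma\ge\Gamma E(x,u).$$

Also $|T\setminus U|\ge S-s+1$. The positive and negative parts of $x-u$ each have mass $\frac12\|x-u\|_1$, so

$$(S-s+1)\tau(x)\le\sum_{i\notin U}x_i\le\tfrac12\|x-u\|_1,\qquad \sum_{i\notin T}u_i\le\tfrac12\|x-u\|_1 .$$

Multiplying these bounds and using the definition of $\phi$ proves (F.1). In particular,

$$\Theta E(x,u)\le\gamma^Tx+2\kappa q(x).$$

Define $W_t=\frac12\|x^t-u\|^2-\kappa\eta\,q(x^t)$. Because $u\in C$ and $\kappa\eta L\le1/2$, we have $0\le W_t\le1$. Add $\kappa\eta(q(x^+)-q(x))$ to both sides of (9), and insert the last bound on $E$. This gives

$$\Big(\eta-\frac1\Theta\Big)\big(\gamma^Tx^t+2\kappa q(x^t)\big)\le W_{t-1}-W_t,\qquad t\ge1. \tag{F.2}$$

By (8), $\gamma^Tx^t+2\kappa q(x^t)\ge\kappa(f(x^t)-f^*)$. Summing (F.2) proves (i).

*Case $\phi>0$.* A vector $p$ with zero sum satisfies $\|p\|^2\le\frac12\|p\|_1^2$, so $W_t\le\frac14\|x^t-u\|_1^2$. From (F.2),

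$$cW_t\le\frac c4\|x^t-u\|_1^2\le W_{t-1}-W_t .$$

Hence $W_t\le(1+c)^{-t}$ and $\frac c4\|x^t-u\|_1^2\le W_{t-1}\le(1+c)^{1-t}$. This proves (iii), and also (ii) in this case.

*Case $\phi=0$.* Now $\eta\Gamma>1$. The set of minimizers over $\Delta$ is the polytope $\mathcal U=\{v\in\Delta:Av=Au\}$. The first inequality of (F.1) holds, with the same proof, for every $v\in\mathcal U$ in place of $u$. Thus (9) gives

$$\|x^{t+1}-v\|^2\le\|x^t-v\|^2-2\kappa\eta\,q(x^t),\qquad v\in\mathcal U. \tag{F.3}$$

Hoffman's bound [17] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. It provides $H>2\kappa\eta$ such that $\operatorname{dist}(x,\mathcal U)^2\le Hq(x)$ on $\Delta$.

Let $r_t=\operatorname{dist}(x^t,\mathcal U)$, and apply (F.3) with $v$ the point of $\mathcal U$ nearest to $x^t$. We obtain

$$r_{t+1}^2\le(1-2\kappa\eta/H)\,r_t^2 .$$

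For the same $v$, (F.3) shows that all later iterates stay within $r_t$ of $v$. Hence $\|x^k-x^t\|\le2r_t$ for $k\ge t$. The sequence therefore converges R-linearly, and its limit lies in $C\cap\mathcal U$. ■

## Appendix G. Proof of Theorem 4

For (i)–(iii), take $n=S+3$, $b\ge0$ and $0<\rho^2\le1/(2\eta)$, and set

$$A=\begin{bmatrix}\rho\,e_{S+1}^T\\ (e_{S+2}-e_{S+3})^T/(2\sqrt\eta)\end{bmatrix},\qquad y=\begin{bmatrix}\rho+b\\0\end{bmatrix}.$$

The rows are orthogonal, so $\|A\|_2^2=1/(2\eta)$. The direction $e_{S+2}-e_{S+3}$ shows that $L$ has the same value, and so $\kappa=1$.

The minimizer is $u=e_{S+1}$, with $f^*=b^2$ and $\sigma=b$. All slacks except $\gamma_{S+1}$ equal $2\rho b$, so $\Gamma=2\rho bS$. Moreover,

$$q(x)\ge\rho^2(1-x_{S+1})^2=\tfrac14\rho^2\|x-u\|_1^2,$$

with equality at $x=e_1$. Hence $\phi=\rho^2/4$.

Let $x^0$ be uniform on $\{1,\dots,S\}$. Then $f(x^0)=(\rho+b)^2$ and

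$$x^0-\eta\nabla f(x^0)=x^0+\beta e_{S+1},\qquad \beta=2\eta\rho(\rho+b).$$

If $\beta<1/S$, then $x^0$ is the unique nearest $S$-sparse vector to this point. As $x^0\in C$, MIHT never leaves $x^0$. The condition $\beta<1/S$ also implies the required bound $\rho^2\le1/(2\eta)$.

For (i), take $b=\sigma$ and $\rho=\sqrt\Phi-\sigma$. By (D.1), $\Phi<F$ gives $\beta<1/S$.

For (ii), take $\rho=2\sqrt\phi$ and $b=\Gamma/(2\rho S)$. Then $S\beta=\eta(\Gamma+8\phi S)<1$.

For (iii), take $b=0$, $\rho^2=1/(4\eta t)$ and $x^0=e_1$. At $x=\alpha e_1+(1-\alpha)e_{S+1}$, the gradient step adds $2\eta\rho^2\alpha\,e_{S+1}$. The projection onto $\Delta$ has the same form as $x$, with $\alpha$ replaced by $(1-\eta\rho^2)\alpha$. It is two-sparse, so it is also the projection onto $C$. By Bernoulli's inequality,

$$f(x^t)=\rho^2\Big(1-\frac1{4t}\Big)^{2t}\ge\frac1{8\eta t}.$$

For (iv), take $n=S+1$, $b>0$ and $0<\rho^2\le1/(\eta(S-1))$. With $p=\mathbf 1-e_1-e_2$, set

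$$A=\begin{bmatrix}(e_1-e_2)^T/\sqrt{2\eta}\\ \rho\,p^T\end{bmatrix},\qquad y=\begin{bmatrix}0\\-b\end{bmatrix}.$$

Then $L=\|A\|_2^2=1/\eta$. The minimizer is $(e_1+e_2)/2$, with $f^*=b^2$. The value $\Gamma=2\rho b(S-1)$ grows without bound as $b$ increases.

The gradient step from $e_1$ gives $e_2-2\eta\rho b\,p$, whose projection is $e_2$. By symmetry, $e_2$ is mapped to $e_1$. Both points have objective value $b^2+1/(2\eta)>f^*$. ■
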